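# Sharp growth and smoothness thresholds for $L_1$-constrained spline estimation of single index models with deterministic predictors

Claude

*Autonomous unpublished manuscript*

**AMS subject classification:** 62G08, 62G20, 62J02, 62J07

**Keywords:** Single index model, Sparsity, Splines, Least squares, Lower bound, Phase transition

## Abstract

This paper determines the limits of HD-SIM, Radchenko's $L_1$-constrained spline estimator, for models with $n$ observations, $p$ predictors, at most $s$ nonzero coefficients and $d$ basis functions. The results concern global minimizers. They describe the worst case over bounded deterministic designs that satisfy a quadratic growth condition and standard regularity conditions.

The usual sparse rate holds when $\min(s^{4/3}d^{8/3},sd^3)\log p$ is below a small multiple of $n$. Above a large multiple of $n$, an additional error term appears that no value of the tuning parameter removes. We find its exact order when $2\le s\le d^3$, $p\ge n^3$, $d\to\infty$ and $d^2\log p=o(n)$. For $d$ of order about $n^{1/5}$ and bounded $s$, the known range $\log p\ll n^{2/5}$ extends to $n^{7/15}$, where the worst-case error jumps from about $n^{-4/15}$ to about $n^{-1/15}$.

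For links of Hölder smoothness $\nu\in[1,2]$, a suitable $d$ avoids the loss if $\nu\ge3/2$, or if $\nu\ge4/3$ and $s$ is bounded. Below these values there are models on which every $d\le\sqrt n$ and every tuning parameter lose a power of $n$.

## 1. Introduction

A common way to fit a nonlinear regression with many predictors is to combine a spline basis with an $L_1$ constraint. Each ingredient is well understood separately, and one hopes that their errors simply add. We study this question in the single index model

$$Y_i=f^*(X_i^T\alpha^*)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where the link $f^*$ is unknown and $\alpha^*\in\mathbb R^p$ has at most $s$ nonzero entries.

Radchenko [14] introduced HD-SIM, which minimizes the sum of squares over cubic splines with $d$ basis functions and index vectors of a given $L_1$ norm. For deterministic predictors, Theorem 2 of [14] gives the additive rate $\sqrt{s\log p/n}+\sqrt{d/n}+d^{-2}$ when $sd^3\log p\ll n$, both up to powers of $\log n$. The factor $d^3$ comes from a supremum bound on the derivative of a spline, and it looks like an artifact of the proof.

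Related work includes the penalized estimators of Cheng et al. [3] and Cui et al. [4], and the analysis of monotone links by Dai et al. [5]. Alquier and Biau [1] obtain an additive rate for a PAC-Bayesian estimator whose prior favors sparse vectors. For Gaussian predictors, Plan and Vershynin [13] estimate the index without fitting the link, and Damian et al. [6] identify computational barriers. To our knowledge, the necessary relation between $s$, $d$ and $p$ for HD-SIM has not been determined.

The closest lower bounds are those of Zhang et al. [16] and Birgé and Massart [2]. The former show that coordinate-separable penalties can be suboptimal in linear models with poorly conditioned designs. The latter show that least squares can be suboptimal over classes of smoothness below $1/2$. Our examples have restricted eigenvalues bounded away from zero, and their links are at least Lipschitz.

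The contributions are as follows.

1. Under the quadratic growth condition used in the proofs of [14], we show that the critical quantity is $\min(s^{4/3}d^{8/3},sd^3)\log p/n$. The factor $d^3$ is necessary for $d\le s\le d^3$ and improves to $d^{8/3}$ for bounded $s$. Above the threshold we give upper and lower bounds on the additional error that match up to constants. The lower bound assumes $s\ge2$, $p\ge n^3$, $d\to\infty$ and $d^2\log p=o(n)$.
2. We show that the two derivatives required in [14] can be reduced to $3/2$, or to $4/3$ for bounded $s$. Neither value can be lowered, even if an oracle chooses the tuning parameter and $d\le\sqrt n$ after seeing the data.
3. We show that quadratic growth cannot be replaced by identifiability together with a Hessian condition at the truth. This holds for every estimator.

Section 2 describes the estimator and the growth condition. Section 3 states the main results, and Section 4 concludes. Assumptions and proofs are in the appendices.

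## 2. Methodology

Write $\|\cdot\|$ for the Euclidean norm, $(x,y)_n=n^{-1}\sum x_iy_i$ and $\|x\|_n^2=(x,x)_n$. Let $\mathbf f^*$ be the mean vector in (1). Let $b_1,\dots,b_d$ be the normalized cubic B-splines for $d-3$ equal subintervals of $[0,1]$, and put $S_\beta=\sum_k\beta_kb_k$.

Given $\alpha$, let $[a(\alpha),a(\alpha)+\ell(\alpha)]$ be the range of the values $X_i^T\alpha$. If it is shorter than a fixed $\epsilon_0\in(0,1]$, widen it about its midpoint to that length. Define

$$v_i(\alpha)=\frac{X_i^T\alpha-a(\alpha)}{\ell(\alpha)},\qquad B_\alpha\beta=\big(S_\beta(v_i(\alpha))\big)_{i\le n}.$$

The *anchor* $\widehat m$ is the predictor with the best marginal spline fit. For $t\ge1$ and a fixed $M\ge2$, HD-SIM is any global solution $(\widehat\alpha,\widehat\beta)$ of

$$\min\|\mathbf Y-B_\alpha\beta\|_n\quad\text{subject to}\quad\alpha_{\widehat m}=1,\quad\|\alpha\|_1=t,\quad\|\beta\|_\infty\le M. \tag{2}$$

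As in [14], we take $\|\alpha^*\|_1=1$ and rescale candidates so that $\alpha_{\widehat m}=\alpha^*_{\widehat m}$. The floor $\epsilon_0$ refers to this scale. The value of $t$ used in the proofs of [14] is $t^*=1/|\alpha^*_{\widehat m}|$.

Let $\beta^*$ give a spline approximation to the true link, and write $g_{\alpha,\beta}=B_\alpha\beta-B_{\alpha^*}\beta^*$. We consider the prediction error and, at $t=t^*$, the estimation error:

$$\mathcal P(d,t)=\|B_{\widehat\alpha}\widehat\beta-\mathbf f^*\|_n,\qquad\mathcal E=\|\widehat\alpha-\alpha^*\|+d^{-1/2}\|\widehat\beta-\beta^*\|.$$

In the setting of [14], where the knots do not move near the truth, the second term of $\mathcal E$ is equivalent to the $L_2$ error of the link, up to the approximation error.

We say that *quadratic growth* holds at anchor $m$ if, for a constant $K$,

$$\|\alpha-\alpha^*\|+d^{-1/2}\|\beta-\beta^*\|\le K\|g_{\alpha,\beta}\|_n \tag{3}$$

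whenever $\alpha_m=\alpha_m^*$, $\|\alpha\|_1\le1$ and $\|\beta\|_\infty\le M$. The proof of Lemma 2 in [14] uses (3) for small $\|g_{\alpha,\beta}\|_n$. That version is equivalent, because the left side is bounded.

In [14], this inequality is inferred from an identifiability assumption A6 and a Hessian assumption B, both recalled in Appendix A. We read them with the anchor coefficient held fixed, since otherwise the link absorbs a rescaling of $\alpha$. The next result, proved in Appendix E, shows that the inference can fail when $s$ grows.

**Proposition 1.** *Let $q\to\infty$ through powers of two, with $d\to\infty$ and $qd=o(n)$. There are a design with $p=q+1$ and two index vectors at distance $1/(2\sqrt q)$ with the following property. For the link $(u-1/2)^2$ and Gaussian errors, both models satisfy A1–A7 and B, and they give the same distribution of the data.*

Taking $q\asymp\log n$ rules out a polynomial rate for every estimator of the index. We therefore assume (3) in the upper bounds, and we verify it in the examples behind Theorems 2 and 3.

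## 3. Theoretical investigation

The quantities $p,s,d$ may depend on $n$, and $\nu\in[1,2]$ denotes the smoothness of the link. Define

$$\lambda=\sqrt{\frac{\log p}{n}},\qquad r_n=\lambda\sqrt s+\sqrt{\frac{d\log n}{n}}+d^{-\nu},$$

$$\Lambda=\lambda^2\min\{s^{4/3}d^{8/3},\,sd^3\},\qquad\rho=\min\{\lambda d\sqrt{s\wedge d},\ \sqrt{\lambda d}\}.$$

Conditions C1–C5 of Appendix A require bounded predictors, a good spline approximation, well-spread true index values, subgaussian errors, and (3) at the selected anchor.

**Theorem 1.** *Under C1–C5 there are constants $c,C>0$ such that, with probability tending to one,*

$$\mathcal P(d,t^*)+\mathcal E\le C\big(r_n+\rho\,\mathbf 1\{\Lambda>c\}\big).$$

This weakens the growth condition of [14] and removes a factor $\log n$ from the first term of its rate. If $s>d^3$, then $\rho\le\lambda\sqrt s$, so no growth condition is needed. For $2\le s\le d^3$, both the threshold and the additional term are sharp in the following sense.

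**Theorem 2.** *There are constants $C_*,c_*>0$ with the following property. Suppose that*

$$d\to\infty,\qquad\lambda d\to0,\qquad2\le s\le d^3,\qquad p\ge n^3,\qquad\Lambda\ge C_*.$$

*Then there are models with at most $s$ nonzero coefficients, standard Gaussian errors and a fixed smooth nondecreasing link, which satisfy C1–C5 with $\nu=2$ as well as A1–A7 and B, and for which*

$$\inf_{t\ge1}\mathcal P(d,t)\ge c_*\rho\qquad\text{and}\qquad\mathcal E\ge c_*\rho$$

*with probability tending to one. If $\lambda ds\le1$, the link can be taken to be the identity.*

Here is the intuition for bounded $s$. An index perturbation of size $\delta$ can round a fixed fraction of the index values to a grid of spacing $\delta$. The spline can take a slope of order $d$ at each grid point, at a total cost of $1/(\delta d)$ in squared error. A second perturbation of size $\delta$ has inner product $\lambda\delta$ with the noise, and the slope multiplies this by $d$. The criterion therefore improves by about

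$$\lambda d\delta-\delta^2-\frac1{\delta d}.$$

This is positive for some $\delta$ when $\lambda^3d^4$ is large. The last term excludes small $\delta$, which explains why the error jumps.

The next result uses the number of basis functions chosen in Corollary 1 of [14].

**Corollary 1.** *Let $\nu=2$, $d\asymp(n/\log n)^{1/5}$, $2\le s\asymp n^x$ and $s\log p\asymp n^y$, where $0\le x<y$ and $1/5<y<3/5$. Put*

$$y^*=\frac7{15}-\frac13\min\Big(x,\frac15\Big).$$

1. *If $y<y^*$, then $\mathcal P(d,t^*)+\mathcal E=O_p(n^{-(1-y)/2})$ under C1–C5.*
2. *If $y>y^*$, there are models satisfying C1–C5 on which both $\inf_t\mathcal P(d,t)$ and $\mathcal E$ exceed this rate by a positive power of $n$.*

Indeed, $\Lambda=n^{y-y^*+o(1)}$. Also,

$$\frac{\rho}{\lambda\sqrt s}=\min\Big\{d,\ \sqrt{d^3/s},\ \sqrt{d/(s\lambda)}\Big\},$$

and all three entries grow polynomially. Thus the exponent $2/5$ in [14] is sharp for $1/5\le x\le2/5$, and it improves to exactly $7/15$ for bounded $s$.

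One can stay below the threshold by using fewer knots, at the price of more bias. The value of $d$ at which $\Lambda=1$, and the additive rate optimized over $d$, are

$$d_*=\max\{(s^{4/3}\lambda^2)^{-3/8},(s\lambda^2)^{-1/3}\},\qquad r_n^*=\lambda\sqrt s+\Big(\frac{\log n}{n}\Big)^{\nu/(2\nu+1)}.$$

**Theorem 3.** *Let $1\le\nu\le2$ and $s\lambda^2\to0$.*

1. *Take $d=\lfloor c\min\{d_*,(n/\log n)^{1/(2\nu+1)}\}\rfloor$ for a sufficiently small constant $c$. Under C1–C5, with probability tending to one,*
$$\mathcal P(d,t^*)+\mathcal E\le C(r_n^*+d_*^{-\nu}).$$
2. *Suppose that $s\ge2$, $s^2\lambda\to0$ and $p\ge n^3$. There are models with standard Gaussian errors and strictly increasing links of bounded $\nu$-Hölder norm, satisfying C1–C5 for every $4\le d\le d_*$, such that, with probability tending to one,*
$$\inf_{4\le d\le\sqrt n}\ \inf_{t\ge1}\mathcal P(d,t)\ge c\,d_*^{-\nu}.$$

The term $d_*^{-\nu}$ is $O(\lambda\sqrt s)$ if $\nu\ge3/2$, or if $\nu\ge4/3$ and $s$ is bounded.

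For the converse, let $\lambda$ be a small negative power of $n$, and let $s\asymp\lambda^{-x}$ with $0\le x<1/2$. Then $d_*^{-\nu}/r_n^*$ grows polynomially whenever $\nu<(4-2x)/(3-2x)$. This bound equals $4/3$ at $x=0$ and tends to $3/2$ as $x\to1/2$, so both smoothness thresholds are exact. For Lipschitz links and bounded $s\ge2$, the best-tuned HD-SIM pays $(\log p/n)^{3/8}$ in the worst case, in place of $(\log p/n)^{1/2}$.

## 4. Conclusions

The errors of an $L_1$ constraint and a spline sieve need not add, even under quadratic growth and with a linear true model. The index can gather observations at places where the spline is steep, and the spline then magnifies the fit to the noise.

Theorems 2 and 3 concern global solutions of (2) on specially built designs. They are not minimax lower bounds, and they do not locate the threshold for typical random designs. The proof of Theorem 1 also gives a remedy. If $\|S_\beta'\|_\infty\le K$ is added to (2), the constants $L_i$ in the proof of Lemma 1 are bounded and the term $\rho$ disappears.

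## Appendix A. Theoretical assumptions

Fix $K\ge1$. Constants $c,C$ may depend on $K,M,\epsilon_0$ and may change from line to line.

- **C1.** $|X_{ij}|\le K$, $p\ge2$ and $4\le d\le n$. The vector $\alpha^*$ has at most $s$ nonzero entries, and $\|\alpha^*\|_1=1$.
- **C2.** $\|\beta^*\|_\infty\le M$, the spline $S_{\beta^*}$ is $K$-Lipschitz, and $\|B_{\alpha^*}\beta^*-\mathbf f^*\|_n\le Kd^{-\nu}$.
- **C3.** Each interval of length $1/d$ contains at most $Kn/d$ of the values $v_i(\alpha^*)$.
- **C4.** The errors are independent and centered, with subgaussian norms at most $K$.
- **C5.** With probability tending to one, $\alpha^*_{\widehat m}\ne0$ and (3) holds at $m=\widehat m$.

For comparison, the assumptions of [14] are as follows. There, $\beta^*$ gives the least-squares spline approximation to $\mathbf f^*$.

- **A1–A5.** The predictors and spline coefficients are bounded, the link is $C^2$, and the errors are subgaussian. The empirical distribution function of the true index is within $o(1/d)$ of a fixed one that has a positive continuous density on a bounded support.
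- **A6.** On the set in (3), $\|g_{\alpha,\beta}\|_n\to0$ implies convergence of the index and the link.
- **A7.** Some signal predictor approximates the regression function better than every noise predictor, by a fixed margin.
- **B.** The Hessian of $\|g_{\alpha,\beta}\|_n^2$ at the truth, in the variables $(\alpha,d^{-1/2}\beta)$, is uniformly positive on a cone. The cone consists of the perturbations whose index part has at least half of its $L_1$ norm on the true support.

We use three standard facts. For the first two, see [7].

- **F1.** The $b_k$ are nonnegative, sum to one and have supports of length at most $4/(d-3)$. Also, $\sum_k|b_k'|\le Cd$ and $\int_0^1S_\beta^2\asymp\|\beta\|^2/d$.
- **F2.** There are points $\xi_k\in\operatorname{supp}b_k$ with $\sum_k\xi_kb_k(u)=u$. The Schoenberg spline $\sum_kf(\xi_k)b_k$ has Lipschitz constant at most that of $f$. It approximates a $\nu$-Hölder function within $Cd^{-\nu}$.
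- **F3.** On a fixed finite-dimensional space of continuous functions on an interval, the mean square over any sufficiently fine equally spaced grid is within a factor of two of the integral mean square. This is preserved when the interval is rescaled.

## Appendix B. Proof of Theorem 1

The following bound, proved in Appendix D, does not use (3).

**Lemma 1.** *Assume C1–C4, and fix $\delta\ge n^{-1/2}$, $0<R\le2$ and $\gamma>0$. For large $n$, with probability at least $1-1/n$,*

$$(\varepsilon,g_{\alpha,\beta})_n\le C\delta\sqrt{\frac{d\log n}{n}}+C\lambda R\Big(1+d\min\{1,\gamma\sqrt{1+Rd}\}\Big)$$

*for all $(\alpha,\beta)$ with $\|\alpha-\alpha^*\|_1\le R$, $\|\beta\|_\infty\le M$, $\|\beta-\beta^*\|\le\gamma\sqrt d$ and $\|g_{\alpha,\beta}\|_n\le\delta$.*

Work on the event in C5, and let $\widehat g=g_{\widehat\alpha,\widehat\beta}$. Since $(\alpha^*,\beta^*)$ is feasible at $t^*$, comparing the sums of squares gives

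$$\|\widehat g\|_n^2\le4K^2d^{-2\nu}+4(\varepsilon,\widehat g)_n.$$

The constraint $\|\widehat\alpha\|_1=\|\alpha^*\|_1$ implies $\|\widehat\alpha-\alpha^*\|_1\le2\sqrt s\|\widehat\alpha-\alpha^*\|$. Hence, by (3), an estimator with $\|\widehat g\|_n\le\delta$ is covered by Lemma 1 with $\gamma=K\delta$ and $R=\min(2,2K\sqrt s\,\delta)$.

Apply the lemma at the $O(\log n)$ values $\delta=2^jn^{-1/2}\le4M$, $j\ge0$. Either $\|\widehat g\|_n\le n^{-1/2}$, or one of these values satisfies $\delta/2<\|\widehat g\|_n\le\delta$. In the latter case,

$$\delta^2\le C\{d^{-2\nu}+r_n\delta+\psi\},\qquad\psi=\lambda Rd\min\{1,\delta\sqrt{1+Rd}\}. \tag{4}$$

The two bounds on $R$ give

$$\psi\le C\min\{\lambda d\sqrt s\,\delta,\ \lambda d^{3/2}\delta,\ \lambda d\}.$$

Together with (4), this yields $\delta\le C(r_n+\rho)$.

Next we show that $\psi\le C\sqrt\Lambda\,\delta^2$. The bounds on $R$ give $\psi\le C\lambda s^{1/2}d^{3/2}\delta^2$. If $Rd\le1$, they also give $\psi\le C\lambda s^{1/2}d\delta^2$. If $Rd>1$, the inequality $\min(1,x)\le x^{2/3}$ gives

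$$\psi\le C\lambda(Rd)^{4/3}\delta^{2/3}\le C\lambda s^{2/3}d^{4/3}\delta^2.$$

This proves the claim. When $\Lambda$ is below a small constant, $\psi$ can therefore be absorbed into the left side of (4), and $\delta\le Cr_n$. Condition C2 and inequality (3) transfer these bounds to $\mathcal P$ and $\mathcal E$. ∎

## Appendix C. Proof of Theorems 2 and 3

Fix a smooth, nondecreasing, 1-Lipschitz function $f$ that equals $u$ on $[0,0.4]$ and is constant on $[0.6,1]$. If $\lambda ds\le1$, we may instead take $f(u)=u$ throughout. Let $\mu\in\{0,1\}$ be the slope of $f$ on $[0.6,1]$. Theorem 2 uses $f^*=f$.

We prove a stronger form of the prediction bound. If $\|f^*-f\|_\infty=o(\rho)$ and $d\le D=o(n\rho^2)$, then, with probability tending to one,

$$\inf_{d\le d'\le D}\ \inf_{t\ge1}\mathcal P(d',t)\ge c\rho. \tag{5}$$

All statements below are for large $n$.

### C.1. Parameters

Let $\eta\le1/5$ be a small constant, and put $C_*=\eta^{-8/3}$. Until $\eta$ is fixed in Section C.4, the constants $c,C$ do not depend on it. Define

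$$q=\min\{s-1,\lfloor(4\eta\rho)^{-2}\rfloor\},\qquad h=\eta\rho\sqrt q\le\frac14,\qquad L=\frac{\rho}{10\lambda\sqrt q}.$$

Note that $\rho\to0$. We claim that

$$\rho\ge\max\{\lambda d,\lambda\sqrt q,d^{-3/2}\}, \tag{6}$$

$$hd\to\infty,\qquad\frac1{10}\le L\le\frac d6,\qquad\frac{L^2}{hd^3}\le C\eta^2\rho^2. \tag{7}$$

The bound $\rho\ge\lambda d$ holds because $\lambda d\le1$. Suppose first that $\rho=\lambda d\sqrt{s\wedge d}$. Then $s\le d^3$ gives $\rho\ge\lambda\sqrt s$, and $\lambda^2sd^3\ge\Lambda\ge1$ gives $\lambda\sqrt s\ge d^{-3/2}$. Otherwise $\rho^2=\lambda d>1/d$, so that $q\le d/(4\eta)^2\le d^2$. This proves (6), and with it $L\ge1/10$.

For the rest of (7) there are two cases.

*Case $q<s-1$.* Here $h\ge1/5$ and $L\le\eta\rho^2/(2\lambda)$. The claims follow from $\rho^2\le\lambda d$ and $\rho^2\le\lambda^2d^3$.

*Case $q=s-1$.* Here $L\le d\sqrt{s/q}/10\le d/6$, and $(hd)^2\ge\eta^2\lambda^2sd^4/2\ge\eta^2d/2$. Also $\rho\sqrt s\le1/\eta$, which gives $\rho\ge\eta\lambda d\sqrt{s\wedge d}$ whichever term defines $\rho$. Consequently,

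$$\rho\lambda^2d^3s^{3/2}\ge\eta\Lambda^{3/2}\ge\eta^{-3},\qquad\frac{L^2}{hd^3}\le\frac{C\rho}{\eta\lambda^2d^3s^{3/2}}\le C\eta^2\rho^2.$$

### C.2. The design

Let $N=\lceil C_0n\rho^2\rceil$, where $C_0\ge1$ is the constant in Lemma 3 below. By (6),

$$C_0\max(q,d^2)\log p\le N\le n.$$

The design consists of $N$ rows, and row $i$ is repeated $\lfloor in/N\rfloor-\lfloor(i-1)n/N\rfloor$ times. Each row has weight between $1/(2N)$ and $2/N$ in $\|\cdot\|_n^2$.

Let $\bar\varepsilon$ be the error vector averaged within repetitions. With probability tending to one, $\|\bar\varepsilon\|_n\le C\rho$. All fitted vectors are constant within repetitions, so least squares minimizes the distance to $\mathbf f^*+\bar\varepsilon$.

Split the coordinates $2,\dots,p$ into sets $\mathcal A,\mathcal B,\mathcal D$, with $|\mathcal A|=|\mathcal B|=q$. Put

$$\theta^*=\frac{\mathbf 1_{\mathcal A}}{2q},\qquad\alpha^*=(1/2,\theta^*),\qquad u_i=\frac{i-1}{N-1},\qquad X_i=(2u_i-2z_i^T\theta^*,\ z_i).$$

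The vectors $z_i$ will satisfy $\|z_i\|_\infty\le\zeta$, where $\zeta\le1/100$ is a small absolute constant. The candidate $\alpha=(1/2,\theta^*+\Delta)$ has index values

$$w_i=u_i+z_i^T\Delta.$$

The rows are built from two lemmas, proved in Appendix D. The first is a known type of polytope estimate; compare [10].

**Lemma 2.** *If $\log p\le N\le p$ and $p$ is large, there are at most $Np^{1/4}$ vectors in $\{\pm1\}^N$ whose convex hull contains $\frac1{10}\sqrt{\log p/N}\,[-1,1]^N$.*

**Lemma 3.** *Let $I=\{i:u_i\in[0.1,0.3],\ i\equiv1\bmod3\}$. There are constants $C_0,c_1>0$ such that, if $N\ge C_0\max(q,d^2)\log p$, one can choose $z_i\in\{\pm\zeta\}^{p-1}$, $i\in I$, with the following properties.*

- *(a) If $\|\Delta\|_1\le2\sqrt q\|\Delta\|$, then $|z_i^T\Delta|\ge\zeta\|\Delta\|/4$ for at least $|I|/8$ rows.*
- *(b) If $\|\Delta\|_1\le1$ and $E$ is a union of at most $c_1d$ cells $[(k-1)/d,k/d]$, $k\le d$, then $w_i\in E$ for at most $|I|/16$ rows.*
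- *(c) If $\|\Delta\|_\infty\le1$ and $\|\Delta\|_1\le2q$, then $|I|^{-1}\sum_{i\in I}(z_i^T\Delta)^2\le4q$.*

Assign each vector of Lemma 2 to $q$ different coordinates $j\in\mathcal D$, and write $\omega_{ij}$ for its entries. There is room, because $qNp^{1/4}\le p^{11/12}$. Set $\omega_{ij}=0$ for unused $j$. There are four kinds of rows.

- **Sign rows:** $i\in I$. Take $z_i$ from Lemma 3.
- **Gauge rows:** $u_i\in[0.1,0.3]$ and $i\equiv2\bmod3$. Take $z_i=\zeta q^{-1/2}\mathbf 1_{\mathcal A}$.
- **Trap rows:** $u_i\in[0.7,0.9]$ and $i\equiv1\bmod3$. Let the *center* $\bar u_i$ be a point of $\zeta h\mathbb Z$ nearest to $u_i$, and take
$$z_{ij}=0\ \ (j\in\mathcal A),\qquad z_{ij}=-\frac{L}{L+\mu}\,\frac{u_i-\bar u_i}{h}\ \ (j\in\mathcal B),\qquad z_{ij}=\zeta\omega_{ij}\ \ (j\in\mathcal D).$$
- **Plain rows:** all the others, including every multiple of three. Take $z_i=0$.

If $\|\Delta\|_1\le1$, the range of the $w_i$ is exactly $[0,1]$, so the knots do not move.

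### C.3. Verification of the assumptions

The predictors are bounded by 3. The empirical distribution function of the true index is within $O(1/N)=o(1/d)$ of the uniform one. This gives C1, C3 and their counterparts in [14].

Take $f^*=f$, and let $\beta^*$ be its least-squares spline coefficients. By F1–F3, they are within $Cd^{-3/2}$ of the Schoenberg coefficients in Euclidean norm. The derivatives of the two splines therefore differ by $O(d^{-1/2})$. Hence C2 holds, and $S_{\beta^*}'\ge1/2$ on $[0,0.35]$.

*The anchor.* A function of a predictor $j\ne1$ is constant on the plain rows. Its distance from $(f(u_i))$ is therefore at least an absolute constant $c_2$. The Schoenberg spline of $f$, evaluated at $X_{i1}/2$, is within $\zeta+o(1)$ of $f(u_i)$. Taking $\zeta\le c_2/2$ gives A7. Since $\|\bar\varepsilon\|_n+\|f^*-f\|_\infty=o_p(1)$, it also gives $\widehat m=1$ simultaneously for all $d'\ge d$, with probability tending to one. When $f$ is the identity, this holds for all $d'\ge4$.

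*Quadratic growth.* It suffices to treat $\|\Delta\|_1\le\min(1,2\sqrt q\|\Delta\|)$. Let $\gamma=d^{-1/2}\|\beta-\beta^*\|$. The entries of $g=g_{\alpha,\beta}$ are

$$g_i=S_{\beta^*}(w_i)-S_{\beta^*}(u_i)+S_{\beta-\beta^*}(w_i).$$

By F1 and F3, the plain rows give $\|g\|_n\ge c\gamma$.

At most $d/C_1^2$ entries of $\beta-\beta^*$ exceed $C_1\gamma$ in magnitude. For a large constant $C_1$, the supports of the corresponding B-splines lie in a set $E$ allowed in Lemma 3(b). Outside $E$ we have $|S_{\beta-\beta^*}|\le C_1\gamma$. By parts (a) and (b), at least $|I|/16$ sign rows satisfy

$$|g_i|\ge\zeta\|\Delta\|/8-C_1\gamma.$$

Combining the two bounds proves (3) and A6. Letting the perturbation tend to zero within the cone proves B.

When $f$ is the identity, the same argument proves (3) for every $4\le d'\le d$, with $S_{\beta^*}(u)=u$. Indeed, each B-spline support is then covered by at most $18d/d'$ cells.

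### C.4. A candidate that fits the noise

Fix $d'\in[d,D]$, and use the basis of size $d'$. On trap rows let $\sigma_i=\operatorname{sign}(\bar\varepsilon_i)$. By Lemma 2, there is a probability vector $\pi$ on $\mathcal D$, depending only on these signs, such that

$$\sum_j\pi_j\omega_{ij}=\frac{\sigma_i}{10}\sqrt{\frac{\log p}{N}}$$

on every trap row. Spreading its mass over the $q$ copies of each vector gives $\|\pi\|_\infty\le1/q$. Set

$$\Delta=-4h\theta^*+\frac hq\mathbf 1_{\mathcal B}+\frac h2\pi.$$

Then

$$\|\theta^*+\Delta\|_1=\frac{1-h}2,\qquad\|\Delta\|_1\le4h\le1,\qquad\|\Delta\|_\infty\le\frac{2h}q. \tag{8}$$

On a trap row,

$$w_i-\bar u_i=\frac{\mu(u_i-\bar u_i)}{L+\mu}+\tau\sigma_i,\qquad\tau=\frac{\zeta h}{20}\sqrt{\frac{\log p}{N}}.$$

We have $\tau\le1/(2d)$, because $N\ge d^2\log p$. The first term vanishes if $\mu=0$. If $\mu=1$, its magnitude is at most $5\zeta\eta\lambda q\le1/(2d)$, because $\lambda ds\le1$. Thus $|w_i-\bar u_i|\le1/d$.

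There are at most $C/h$ centers, and by (7) their spacing is much larger than $1/d$. Define

$$\beta_k=f(\xi_k)+L\sum_{\text{centers }\bar u}(\xi_k-\bar u)\,\mathbf 1\{|\xi_k-\bar u|\le6/d\}.$$

By (7), $\|\beta\|_\infty\le2\le M$. B-spline supports have length at most $5/d$. Hence F2 shows that $S_\beta(w)=f(\bar u)+(L+\mu)(w-\bar u)$ within $1/d$ of a center.

Put $\tilde g_i=S_\beta(w_i)-f(u_i)$. On trap rows we obtain exactly

$$\tilde g_i=(L+\mu)\tau\sigma_i,\qquad(L+\mu)\tau\asymp\eta\rho. \tag{9}$$

On the other rows,

$$|\tilde g_i|\le|z_i^T\Delta|+Cd^{-2}+\frac{6L}d\,\mathbf 1\{w_i\text{ is within }11/d\text{ of a center}\}.$$

The first term has mean square at most $Ch^2/q$. This follows from (8) and Lemma 3(c) on sign rows, and by direct calculation on gauge rows. The indicator is nonzero only on plain rows, whose total weight where this happens is at most $C/(hd)$. By (6) and (7),

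$$\|\tilde g\|_n^2\le C\Big(\eta^2\rho^2+\frac{h^2}q+d^{-4}+\frac{L^2}{hd^3}\Big)\le C\eta^2\rho^2.$$

By (9) and the law of large numbers, trap rows contribute at least $c\eta\rho\sqrt{N/n}\ge c\eta\rho^2$ to $(\varepsilon,\tilde g)_n$. Given the signs $\sigma_i$, the contribution of the other rows is centered Gaussian with variance at most $\|\tilde g\|_n^2/n$. By a union bound it is $O_p(\rho\sqrt{\log n/n})=o_p(\rho^2)$, uniformly in $d'$. Therefore

$$\|\bar\varepsilon\|_n^2-\|\bar\varepsilon-\tilde g\|_n^2\ge\big(c\eta-C\eta^2-o_p(1)\big)\rho^2.$$

Now fix $\eta$ small enough that $c\eta-C\eta^2>0$. Since $\|\bar\varepsilon\|_n\le C\rho$, there is $c_3>0$ such that, with probability tending to one and for all $d'\in[d,D]$,

$$\|\bar\varepsilon-\tilde g\|_n\le\|\bar\varepsilon\|_n-2c_3\rho. \tag{10}$$

### C.5. Every tuning parameter

On our scale, the constraint in (2) is $\|\theta^*+\Delta\|_1=(t-1)/2$, and $t^*=2$.

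*Case $t\ge2-h$.* Since $p-1>N$, some nonzero vector is orthogonal to all the $z_i$. By (8) and continuity, adding a multiple of it makes the candidate feasible without changing its fit. Let $e=B_{\widehat\alpha}\widehat\beta-\mathbf f^*$. Optimality, (10) and $\|f^*-f\|_\infty=o(\rho)$ give

$$\|\bar\varepsilon-e\|_n\le\|\bar\varepsilon\|_n-c_3\rho.$$

It follows that

$$c_3\rho\le\|e\|_n\le C\rho,\qquad(\varepsilon,e)_n\ge c_3^2\rho^2/2. \tag{11}$$

*Case $t<2-h$.* Every feasible vector has $\|\Delta\|_1\le1$ and $\sum_{j\in\mathcal A}\Delta_j\le-h/2$. On gauge rows, therefore, $w_i=u_i-\kappa$ for a common $\kappa\in[\zeta\eta\rho/2,\zeta]$.

Let $P(w)=S_{\widehat\beta}(w)-w$. Up to $o(\rho)$, the prediction errors are $P(w_i)$ on plain rows in $[0.1,0.3]$, and $P(w_i)-\kappa$ on gauge rows. Let $J$ be the union of the knot intervals contained in $[0.15,0.25]$. On each of them $P$ is cubic. Since $D=o(N)$, each contains an equally spaced grid of diverging size from both kinds of rows. By F3,

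$$\mathcal P(d',t)+o(\rho)\ge c\Big(\int_JP^2+(P-\kappa)^2\Big)^{1/2}\ge c\kappa.$$

The two cases prove (5).

### C.6. The estimation error

Take $f^*=f$, $d'=d$ and $t=t^*$. Since $d^{-2}=o(\rho)$, display (11) gives $\|\widehat g\|_n\le C\rho$ and $(\varepsilon,\widehat g)_n\ge c\rho^2$.

Suppose that $\mathcal E\le c_*\rho$, where $c_*\le\eta$. Apply Lemma 1 with $\delta=C\rho$, $\gamma=\rho$ and $R=2c_*\rho\sqrt q\le1$. Because $\sqrt{d\log n/n}\le\lambda\sqrt d=o(\rho)$, it gives

$$(\varepsilon,\widehat g)_n\le o(\rho^2)+Cc_*\rho\Big[\lambda\sqrt q+\lambda d\sqrt q\min(1,\rho\sqrt d)\Big].$$

The first term in brackets is at most $\rho$. Since $q\le s$ and $\rho\sqrt q\le1/\eta$, the second is at most

$$\min\{\lambda d\sqrt s,\ \lambda d^{3/2}/\eta,\ \lambda d/(\eta\rho)\}\le\rho/\eta.$$

For small $c_*$ this contradicts $(\varepsilon,\widehat g)_n\ge c\rho^2$. Theorem 2 follows. ∎

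### C.7. Proof of Theorem 3

In part 1, the choice of $d$ makes $\Lambda$ small, so Theorem 1 gives the result.

In part 2, the condition $s^2\lambda\to0$ gives $d_*=s^{-1/2}\lambda^{-3/4}$ and $s=o(d_*)$. Let $d$ be the least integer with $\Lambda\ge C_*$. Then $d_*\le d\le Cd_*$, and

$$\lambda ds\to0,\qquad\rho\asymp\lambda^{1/4},\qquad d^{-\nu}=o(\rho),\qquad\sqrt n=o(n\rho^2).$$

Use the design above with $f(u)=u$, and take

$$f^*(u)=u+\frac{d^{-\nu}}{100}\sin(8\pi du).$$

This link is strictly increasing and has bounded $\nu$-Hölder norm. By Section C.3, conditions C1–C5 hold for every $4\le d'\le d$, with $S_{\beta^*}(u)=u$.

For $d\le d'\le\sqrt n$, bound (5) gives an error of at least $c\rho\ge cd^{-\nu}$.

For $d'<d$ and any $t$, the fit on plain rows is a piecewise cubic function of $u_i$ with fewer than $d$ breakpoints. At least $3d$ of the $4d$ periods of the sine have no breakpoint in their interior. On each such period, apply F3 to the span of the cubics and the sine. The mean squared error there is at least $cd^{-2\nu}$. Hence $\mathcal P(d',t)\ge cd^{-\nu}$. ∎

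## Appendix D. Proof of Lemmas 1–3

**Lemma 1.** Extend each spline by constants outside $[0,1]$, and write $v_i^*=v_i(\alpha^*)$. For $\omega=(\beta,a,\ell)$ and $\|\Delta\|_1\le R$, define

$$G_i(\omega,\Delta)=S_\beta\Big(\frac{X_i^T(\alpha^*+\Delta)-a}{\ell}\Big)-S_{\beta^*}(v_i^*).$$

Let $\Omega$ consist of the triples $(\beta,a(\alpha),\ell(\alpha))$ that arise in the lemma. The functions $G_i$ are $Cd$-Lipschitz in $\omega$ for the supremum norm. So there is $\Omega_0\subset\Omega$, with $\log|\Omega_0|\le Cd\log n$, that approximates every $G(\omega,\Delta)$ within $1/n$ in each coordinate. This approximation changes the inner product by at most $\|\varepsilon\|_n/n$, which is at most $C/n$ with probability at least $1-e^{-cn}$.

Fix $\omega\in\Omega_0$. The argument of $S_\beta$ stays within $CR$ of $v_i^*$. By C2 and F1, $G_i$ is a Lipschitz function of $X_i^T\Delta$ with constant

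$$L_i=C\Big(1+d\max\{|\beta_k-\beta_k^*|:\operatorname{dist}(v_i^*,\operatorname{supp}b_k)\le CR\}\Big).$$

By C3, each $k$ enters this maximum for at most $Cn(R+1/d)$ observations. Bounding the squared maximum by the sum of squares, or by $4M^2$, gives

$$\Big(\frac1n\sum_iL_i^2\Big)^{1/2}\le W:=C\Big(1+d\min\{1,\gamma\sqrt{1+Rd}\}\Big).$$

Let $\varepsilon'$ be a standard Gaussian vector. The Sudakov–Fernique inequality yields

$$\mathbb E\sup_{\|\Delta\|_1\le R}(\varepsilon',G(\omega,\Delta))_n\le R\,\mathbb E\max_j\Big|\frac1n\sum_i\varepsilon_i'L_iX_{ij}\Big|\le C\lambda RW.$$

We use the tail form of Talagrand's comparison theorem [15, Sections 8.5–8.6]. Under C4, for bounded $T\subset\mathbb R^n$ and $y\ge1$, it states that

$$\sup_{x\in T}\varepsilon^Tx\le C\Big(\mathbb E\sup_{x\in T}\varepsilon'^Tx+y\sup_{x\in T}\|x\|\Big)$$

with probability at least $1-2e^{-y^2}$. Apply it to the vectors $G(\omega,\Delta)$ with $\|G(\omega,\Delta)\|_n\le2\delta$, taking $y^2=Cd\log n$. A union bound over $\Omega_0$ completes the proof. ∎

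**Lemma 2.** We use the $\epsilon$-net theorem, as in [12]. Let $k=\lfloor(\log p)/10\rfloor$, and split the coordinates into $k$ blocks of size at most $2N/k$. Fix $y\in\mathbb R^N$, and let $\omega$ be a uniform sign vector.

By the Paley–Zygmund inequality and symmetry, $\omega_J^Ty_J\ge\|y_J\|/2$ has probability at least $3/32>1/11$ for each block $J$. The blocks are independent. Hence the half-space

$$\{\omega:\omega^Ty\ge\sqrt{k/(8N)}\,\|y\|_1\}$$

has probability at least $11^{-k}$.

Half-spaces have VC dimension $N+1$. By [8], some set of at most $CN11^k\log(N11^k)\le Np^{1/4}$ sign vectors meets every half-space of probability at least $11^{-k}$. The support function of its convex hull is then at least $\sqrt{k/(8N)}\|y\|_1\ge\frac1{10}\sqrt{\log p/N}\,\|y\|_1$ for every $y$. This is the required inclusion. ∎

**Lemma 3.** Draw the $z_i$ independently and uniformly from $\{\pm\zeta\}^{p-1}$. Let $\phi_i:\mathbb R\to[0,1]$ be $H$-Lipschitz. Symmetrization, contraction [9, Theorem 4.12] and the bounded differences inequality give

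$$\sup_{\|\Delta\|_1\le R}\Big|\frac1{|I|}\sum_{i\in I}\{\phi_i(z_i^T\Delta)-\mathbb E\phi_i(z_i^T\Delta)\}\Big|\le CHR\sqrt{\frac{\log p}N}+C\sqrt{\frac yN} \tag{12}$$

with probability at least $1-e^{-y}$.

Part (a) is the small-ball argument of [11]. By homogeneity, take $\|\Delta\|=1$ and $R=2\sqrt q$. Let $\phi_i(x)$ rise linearly in $|x|$ from 0 at $\zeta/4$ to 1 at $\zeta/2$, and be constant elsewhere. Its mean is at least $3/16$ by the Paley–Zygmund inequality. Apply (12) with $y=2$ and $C_0$ large.

For (b), take $\phi_i(x)=(1-d\operatorname{dist}(u_i+x,E))_+$. For any common shift $x$, the average of $\phi_i(x)$ over $I$ is at most $Cc_1$, because the $u_i$ are equally spaced. The $z_i$ are identically distributed, so the average of the expectations is also at most $Cc_1$. Apply (12) with $H=d$, $R=1$ and $y=2d$, and take a union bound over the at most $2^d$ sets $E$. Choose $c_1$ small and $C_0$ large.

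For (c), convexity reduces the claim to vectors with entries in $\{0,\pm1\}$ and exactly $2q$ nonzero entries. There are at most $(2p)^{2q}$ of these. By Bernstein's inequality, each violates the bound with probability at most $e^{-cN}$.

For large $C_0$, the three failure probabilities sum to less than one. ∎

## Appendix E. Proof of Proposition 1

Let $H_1=\mathbf 1,H_2,\dots,H_q$ be the rows of a Hadamard matrix. Put

$$\theta^\pm=\frac{2H_1\pm H_q}{4q},\qquad\alpha^\pm=(1/2,\theta^\pm).$$

Both vectors $\alpha^\pm$ have unit $L_1$ norm, and their distance is $1/(2\sqrt q)$.

Let $u_i=(i-1)/(n-1)$ and $X_i=(2u_i-2z_i^T\theta^+,z_i)$. For a small constant $\zeta$, choose the $z_i$ as follows.

- For even $i$ with $u_i\in[0.1,0.3]$, let $z_i$ cycle through $\zeta H_1,\dots,\zeta H_{q-1}$.
- For even $i$ with $|u_i-1/2|\le\zeta/4$, let $z_i=4(u_i-1/2)H_q$.
- For all other $i$, let $z_i=0$.

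Under $\alpha^+$ the index is $u_i$. Under $\alpha^-$ it is $1-u_i$ in the second group and $u_i$ elsewhere. The link $f(u)=(u-1/2)^2$ therefore gives the same means in both models.

This link is itself a spline with bounded coefficients. Both index distributions are within $O(1/n)$ of uniform, so A1–A5 hold. As in Section C.3, the first predictor gives the best marginal approximation by a fixed margin, which gives A7.

Fix either model, with index values $v_i$. Let $\Delta$ perturb its last $q$ coefficients, and put $\gamma=d^{-1/2}\|\beta-\beta^*\|$.

*Assumption B.* The Hessian form is twice the square of

$$\big\|\big(f'(v_i)z_i^T\Delta+S_{\beta-\beta^*}(v_i)\big)_i\big\|_n.$$

The odd rows show that this norm is at least $c\gamma$. The spline term has norm at most $C\gamma$. By the triangle inequality, the displayed norm is therefore also at least a constant multiple of $\|(f'(v_i)z_i^T\Delta)_i\|_n$. The square of the latter is at least

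$$\frac cq\sum_{j<q}(H_j^T\Delta)^2+c(H_q^T\Delta)^2\ge c\|\Delta\|^2.$$

*Assumption A6.* Suppose that $\|g_{\alpha,\beta}\|_n\to0$ on the set in (3), so that $\|\Delta\|_1\le1$. The odd rows force $\gamma\to0$.

For each $j<q$, the rows with $z_i=\zeta H_j$ have candidate index values in an arithmetic progression of step $o(1/d)$. Thus $S_{\beta-\beta^*}$ has mean square $O(\gamma^2)$ on them. Since $|f'|$ is bounded away from zero there,

$$\frac1q\sum_{j<q}(H_j^T\Delta)^2\to0.$$

The remaining component satisfies $(H_q^T\Delta)^2/q\le1/q\to0$. Hence $\|\Delta\|\to0$. ∎

## References

[1] P. Alquier, G. Biau, Sparse single-index model, J. Mach. Learn. Res. 14 (2013) 243–280.

[2] L. Birgé, P. Massart, Rates of convergence for minimum contrast estimators, Probab. Theory Related Fields 97 (1993) 113–150.

[3] L. Cheng, P. Zeng, Y. Zhu, BS-SIM: An effective variable selection method for high-dimensional single index model, Electron. J. Stat. 11 (2017) 3522–3548.

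[4] S. Cui, X. Guo, Z. Zhang, Estimation and inference in ultrahigh dimensional partially linear single-index models, arXiv:2404.04471, 2024.

[5] R. Dai, H. Song, R.F. Barber, G. Raskutti, Convergence guarantee for the sparse monotone single index model, Electron. J. Stat. 16 (2022).

[6] A. Damian, L. Pillaud-Vivien, J.D. Lee, J. Bruna, Computational-statistical gaps in Gaussian single-index models, arXiv:2403.05529, 2024.

[7] C. de Boor, A Practical Guide to Splines, revised ed., Springer, 2001.

[8] D. Haussler, E. Welzl, ε-nets and simplex range queries, Discrete Comput. Geom. 2 (1987) 127–151.

[9] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, 1991.

[10] A.E. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann, Smallest singular value of random matrices and geometry of random polytopes, Adv. Math. 195 (2005) 491–523.

[11] S. Mendelson, Learning without concentration, J. ACM 62 (2015), Article 21.

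[12] M. Naszódi, Approximating a convex body by a polytope using the epsilon-net theorem, Discrete Comput. Geom. 61 (2019) 686–693.

[13] Y. Plan, R. Vershynin, The generalized Lasso with non-linear observations, IEEE Trans. Inform. Theory 62 (2016) 1528–1537.

[14] P. Radchenko, High dimensional single index models, J. Multivariate Anal. 139 (2015) 266–282.

[15] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[16] Y. Zhang, M.J. Wainwright, M.I. Jordan, Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators, Electron. J. Stat. 11 (2017) 752–799.
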